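# Exploiting Reflection Symmetry to Identify Sigmoidal Product Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from positive and unlabeled data, the probability of observing a label is the product of a class probability and a selection probability. When both are logistic and their product is not constant, the product is known to determine the two factors up to order. We give a proof of this theorem that consists of one identity and one limit. The main idea is to rewrite the equality of two models so that every factor but one grows equally fast in the two directions of a line. The same argument covers all dimensions and all configurations of the slopes.

## 1. Introduction

Consider an i.i.d. sample of triples $(X_i,y_i,l_i)$, where $X_i\in\mathbb R^n$ is a feature vector, $y_i\in\{0,1\}$ is a class, and $l_i\in\{0,1\}$ records whether the example was annotated. In Positive and Unlabeled (PU) learning, only positive examples are ever annotated and the learner sees only $(X_i,l_i)$. As observed in (Elkan & Noto, 2008), this gives

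$$h(x)=t(x)\,s(x),\tag{1}$$

where $h(x)=\Pr(l=1\mid x)$, $t(x)=\Pr(y=1\mid x)$ and $s(x)=\Pr(l=1\mid x,y=1)$.

Medical records are a typical example. If few patients of some kind are diagnosed with a disease, it may be rare among them ($t$ is small) or often overlooked ($s$ is small). The records reveal only the product, so telling these explanations apart requires a model.

The manuscript *Exploiting Labeling Bias in Learning from Positive and Unlabeled Data* (Anonymous, n.d.) takes both $t$ and $s$ to be logistic and calls the result a Sigmoidal Product Model (SPM). Its main theorem, stated there as Lemma 2, is that the likelihood determines the two parameter vectors up to a swap.

Our goal is a simpler proof of that theorem. The proof below uses only real exponentials and a limit, and it relies on no cited result.

## 2. Brief Literature Review

The theorem appears in two lines of work. In PU learning it is also Theorem 1 of (Shajarisales et al., 2020) and Theorem 1 of (Furmańczyk et al., 2023). The latter calls the model "double logistic" and treats other response functions as well.

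In statistics the model is called zero-inflated logistic regression. Its identifiability was shown in (Diop et al., 2011) when some continuous covariate enters only one factor. For shared covariates, Proposition 5.1 of (Tomo et al., 2026) gives identifiability up to a swap from the values of $h$ on an open set. That paper also notes that constant models must be excluded, and it extends the result to mixed continuous and discrete covariates.

### 2.1. Identifiability by Comparing Growth Rates

The argument closest to ours is the original one in (Anonymous, n.d.). It proceeds as follows:

(i) It reduces to one feature and expands $1/h$ into a sum of exponentials.

(ii) It distinguishes five cases, according to the signs of the two slopes.

(iii) It matches slopes and intercepts in turn by comparing dominant terms, and it uses a derivative to rule out a coincidence of exponents.

We keep from that proof the idea of looking at both ends of a line. We also draw on the classical observation that the extreme exponents of exponential sums add under multiplication, which is familiar from their factorization theory (Ritt, 1927). Our contribution is identity (4) below and its use to remove the case analysis. We do not know of an earlier use of it for this theorem.

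## 3. Sigmoidal Product Models

For $\theta_t=(\alpha_t,\beta_t)$ and $\theta_s=(\alpha_s,\beta_s)$ in $\mathbb R^n\times\mathbb R$, define the affine functions

$$u(x)=-\alpha_t^Tx+\beta_t,\qquad v(x)=-\alpha_s^Tx+\beta_s .$$

The SPM with these parameters is (1) with $t=1/(1+e^u)$ and $s=1/(1+e^v)$. Its conditional likelihood for a sample of size $N\ge1$ is

$$\mathcal L(\mathbf X,\mathbf l;\theta_t,\theta_s)=\prod_{i=1}^N h(x_i)^{l_i}\bigl(1-h(x_i)\bigr)^{1-l_i}.\tag{2}$$

As in the original proof, two likelihoods are called equal when they agree as functions of the data $(\mathbf X,\mathbf l)$.

### 3.1. A Degenerate Scenario

If $\alpha_t=\alpha_s=0$, both factors are constant and cannot be recovered. For instance, $\frac12\cdot\frac12=\frac13\cdot\frac34$. The following assumption is therefore necessary.

**Assumption 1.** *At least one of $\alpha_t,\alpha_s$ is nonzero.*

The statement of Lemma 2 in (Anonymous, n.d.) leaves this assumption implicit. It is imposed in case (iii) of the proof there, which discards likelihoods that do not depend on the features. We assume nothing else. The slopes may be equal, opposite or parallel, and one of them may vanish.

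## 4. Incorporating Reflection Symmetry

Let $p,q$ be the affine functions belonging to a second parameter pair $\theta'_t,\theta'_s$, and let $h'$ be the corresponding product. Then $h=h'$ means

$$(1+e^u)(1+e^v)=(1+e^p)(1+e^q).\tag{3}$$

We want to show that $u=p$ or $u=q$, so we compute the product $(e^u-e^p)(e^u-e^q)$, which ought to vanish. Under (3) this product has a second factorization, and the result can be written as

$$\sinh\frac{u-p}{2}\,\sinh\frac{u-q}{2}\;=\;e^{v/2}\,\cosh\frac u2\,\sinh\frac{p+q-u-v}{2}.\tag{4}$$

Along a line, each hyperbolic factor grows at the same rate in both directions. The factor $e^{v/2}$ does not, if $v$ varies along that line. This forces both sides to vanish and yields the theorem.

**Theorem 1.** *Let $n,N\ge1$, let $(\theta_t,\theta_s)$ satisfy Assumption 1, and let $(\theta'_t,\theta'_s)$ be arbitrary. Then*

$$\mathcal L(\,\cdot\,;\theta_t,\theta_s)=\mathcal L(\,\cdot\,;\theta'_t,\theta'_s)$$

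*if and only if $(\theta'_t,\theta'_s)=(\theta_t,\theta_s)$ or $(\theta'_t,\theta'_s)=(\theta_s,\theta_t)$.*

*Proof.* See Supplement A, which includes the derivation of (4). □

A standard analyticity argument gives the version for restricted features. It contains the open-set statement of (Tomo et al., 2026).

**Corollary 1.** *Let Assumption 1 hold. If $h=h'$ on a set of positive Lebesgue measure, then the two parameter pairs agree up to a swap. In particular, this is so if $h(X)=h'(X)$ almost surely and the support of $X$ has positive Lebesgue measure.*

*Proof.* See Supplement B. □

## 5. Comparison with Other Arguments

Table 1 compares the proof with the original one.

| | Original proof | Present proof |
|---|---|---|
| Configurations of the two slopes | five cases, with subcases | one argument |
| Limits | repeated, term by term | one, of a single identity |
| Derivatives | used | not used |
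| Slopes and intercepts | matched in turn | matched together |
| Dimension $n>1$ | one-dimensional conclusions must be combined | one line gives the contradiction |

*Table 1.* What the two proofs of Theorem 1 require.

There are two other standard ways to approach (3). One is to expand it and invoke the linear independence of exponentials. Besides that theorem, one must then deal with coincidences among the slopes of $u$, $v$ and $u+v$, which merge terms. The other is to continue (3) to complex arguments and compare zeros, as is done with poles for neural networks (Fefferman, 1994). The zeros of $1+e^u$ determine a nonconstant $u$ only up to sign, so a further argument must settle the signs. Identity (4) needs neither an auxiliary theorem nor these extra steps, because no terms or zeros are ever matched.

The proofs in (Shajarisales et al., 2020; Furmańczyk et al., 2023; Tomo et al., 2026) are in appendices that we have not been able to consult. We therefore make no line-by-line comparison with them.

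## 6. Conclusions and Outlook

We proved the identifiability of SPMs, under the only assumption it needs, in two steps:

- a second factorization of $(e^u-e^p)(e^u-e^q)$;
- a comparison of its values at the two ends of one line.

The first step is specific to two factors, and so is the theorem. With three factors,

$$(1+e^{x})(1+e^{2x})(1+e^{-3x})=(1+e^{-x})(1+e^{-2x})(1+e^{3x}),$$

although the two lists of exponents differ. We have not examined whether a similar identity shortens the identifiability proof for the psychometric model of (Shajarisales et al., 2020).

## References

Anonymous. Exploiting labeling bias in learning from positive and unlabeled data. Manuscript, n.d.

Diop, Aba, Diop, Aliou, and Dupuy, Jean-François. Maximum likelihood estimation in the logistic regression model with a cure fraction. *Electronic Journal of Statistics*, 5:460–483, 2011.

Elkan, Charles and Noto, Keith. Learning classifiers from only positive and unlabeled data. In *KDD*, pp. 213–220, 2008.

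Fefferman, Charles. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

Furmańczyk, Konrad, Mielniczuk, Jan, Rejchel, Wojciech, and Teisseyre, Paweł. Double logistic regression approach to biased positive-unlabeled data. In *ECAI*, 2023. arXiv:2209.07787.

Mityagin, Boris. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

Ritt, Joseph F. A factorization theory for functions $\sum_{i=1}^n a_ie^{\alpha_ix}$. *Transactions of the American Mathematical Society*, 29:584–596, 1927.

Shajarisales, Naji, Spirtes, Peter, and Zhang, Kun. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

Tomo, Yui, Eguchi, Shinto, and Yoneoka, Daisuke. Revisiting zero-inflated logistic regression: Sign flip under misspecification, existence of the maximum likelihood estimate, and identifiability with shared covariates. arXiv:2604.20322, 2026.

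## Supplementary Material

### A. Proof of Theorem 1

*Proof.* Swapping the factors does not change (2). Conversely, suppose the likelihoods are equal. Taking every $x_i=x$ and every $l_i=1$ gives $h(x)^N=h'(x)^N$, so (3) holds on $\mathbb R^n$. By Assumption 1 and the symmetry between $u$ and $v$, we may assume that $v$ is not constant.

**The identity.** By (3), $e^p+e^q=e^u+e^v+e^{u+v}-e^{p+q}$. Hence

$$(e^u-e^p)(e^u-e^q)=e^{2u}-e^u(e^p+e^q)+e^{p+q}=(1+e^u)(e^{p+q}-e^{u+v}).$$

Dividing by $4e^{u+(p+q)/2}$ gives (4):

$$\sinh\frac{u-p}{2}\,\sinh\frac{u-q}{2}=e^{v/2}\,\cosh\frac u2\,\sinh\frac{p+q-u-v}{2}.$$

**The limit.** Suppose that $u\ne p$ and $u\ne q$ as functions. Then $(u-p)(u-q)$ is a nonzero polynomial, so the left side of (4) is nonzero at some point $x_0$. Thus no factor of (4) vanishes at $x_0$. Choose $w\in\mathbb R^n$ such that $v(x_0+rw)=v(x_0)+r$ for all $r\in\mathbb R$.

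On the line $x_0+rw$, each of the four hyperbolic factors has the form $f(r)=\sinh(ar+b)$ or $f(r)=\cosh(ar+b)$, with $f(0)\neq0$. For any such function,

$$\lim_{r\to\infty}\left|\frac{f(r)}{f(-r)}\right|=e^{2b\operatorname{sgn}a}\in(0,\infty),\qquad\text{where }\operatorname{sgn}0=0.$$

For the remaining factor $e^{v/2}$, the same ratio equals $e^r$. Now divide (4) at $r$ by (4) at $-r$, take absolute values, and let $r\to\infty$. The left side has a finite limit and the right side tends to infinity, a contradiction.

Therefore $u=p$ or $u=q$. Cancelling $1+e^u$ in (3) gives $v=q$ or $v=p$, respectively. Equal affine functions have equal coefficients, so the parameter pairs agree up to a swap. □

### B. Proof of Corollary 1

*Proof.* A real analytic function on $\mathbb R^n$ that vanishes on a set of positive Lebesgue measure vanishes identically (Mityagin, 2020). Applying this to $h-h'$ shows that the likelihoods are equal, so Theorem 1 applies. For the last assertion, the set $\{h=h'\}$ is closed and has probability one, so it contains the support of $X$. □
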